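# Dimension Reduction for Censored Outcomes When the Subspace Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study right censored survival data whose hazard at time $t$ depends on $p$ covariates only through an unknown $d$-dimensional subspace that changes with $t$. The link is unknown and has $s$ derivatives in the covariates. The covariate density and the censoring law need not be smooth in the covariates. Although the central subspace can now be the whole space, we show that motion makes estimation easier.

Let $a$ be the dimension of the path traced by the subspace, so that $a=1$ for a smooth rotation. The minimax squared error for the conditional survival function is of order $n^{-(2s+a)/(2s+a+d)}$ when the censoring hazard is bounded, and at most a factor $\log^2 n$ larger otherwise. For $a>0$ this is faster than the optimal rate for a fixed subspace, even a known one. An $\alpha$-Hölder path of subspaces can be estimated at the optimal rate $n^{-\alpha/(2\alpha+1)}$ if $d<(s+a/2)(2+1/\alpha)$, and no estimator attains that rate if the inequality is reversed. In both problems, motion is worth exactly $a/2$ derivatives. The estimators use only local least squares and singular value decompositions. Their analysis rests on an averaging lemma for nested risk sets.

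**keywords** Sufficient Dimension Reduction; Survival Analysis; Time-Varying Coefficients; Minimax Rate; Velocity Averaging.

## 1 Introduction

Sufficient dimension reduction (Li, 1991) seeks the smallest subspace through which a covariate $X\in\mathbb R^p$ acts on an outcome $T$. For a failure time, this amounts to writing the conditional hazard as $\lambda(t\mid X)=g_t(B^{\rm T}X)$, with one matrix $B$ serving for the entire follow-up. That is a strong requirement, since early and late failures often have different causes. A Cox model with coefficient $\beta(t)$ uses a single index at each time, yet its central subspace is the span of all the $\beta(t)$, which may be $\mathbb R^p$. We therefore consider the model

$$\lambda(t\mid X)=g_t(B_t^{\rm T}X),\qquad B_t\in\mathbb R^{p\times d},\quad d<p, \tag{1}$$

in which both the links $g_t$ and the column spaces $\mathcal S_t$ of $B_t$ are unknown.

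Methods for a fixed subspace with censored outcomes include those of Li, Wang and Chen (1999), Xia, Zhang and Xu (2010) and Lu and Li (2011). Sun et al. (2019) and Zhao, Ma and Lu (2017) constructed counting process estimating equations that need only $d$-dimensional smoothing and no censoring model. Their theory assumes that certain conditional expectations over the risk set are smooth in the index. Gaïffas and Guilloux (2009) gave rates for intensities with a fixed single index. Time-varying coefficients are well understood when the link is known (Zucker and Karr, 1990; Cai and Sun, 2003). Sun et al. (2019) close their paper by proposing that the subspace be allowed to vary with time. To our knowledge, no optimal rates have been available for that problem.

In this paper we develop a minimax theory for (1). One would expect a moving subspace to be harder to handle than a fixed one, and we find the opposite.

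First, an unknown Lipschitz motion costs nothing in the estimation of the conditional survival function. The squared error $n^{-2s/(2s+d)}$ of a known fixed subspace remains attainable. If the subspace keeps moving, along a path of dimension $a$, the rate improves to $n^{-(2s+a)/(2s+a+d)}$. We prove a matching lower bound for each individual regular path.

Second, we find the structural dimension up to which the path itself can be estimated at the rate permitted by a known link and uncensored data. This threshold also depends on $s$ and $a$ only through $s+a/2$.

Last, we identify the mechanism. The cumulative hazard is a time average of ridge functions, and a given frequency contributes only while it lies near $\mathcal S_t$. This is the velocity averaging principle of kinetic theory (Golse et al., 1988); see Catellier and Gubinelli (2016) for averaging along irregular paths. It explains why the target becomes smoother, but not why an estimator can benefit. A local smoother weights subjects by the covariate density of the risk set. Censoring can make that density arbitrarily rough, and rough weights can turn an oscillating bias into one that accumulates. Our main observation is that risk sets are nested, so they cannot remain rough along a subspace that keeps moving.

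## 2 Proposed methods

### 2.1 Notation

The censoring time $C$ is independent of $T$ given $X$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1(T\le C)$, and the period of interest is $[0,1]$. Put $N(t)=1(Y\le t,\delta=1)$ and $Y(t)=1(Y\ge t)$, so that $dM(t)=dN(t)-Y(t)\lambda(t\mid X)dt$ defines a martingale. The cumulative hazard is $\Lambda(t\mid x)$, and $S=e^{-\Lambda}$.

We take $B_t$ to have orthonormal columns, and write $P_t=B_tB_t^{\rm T}$ and $Q_t=I_p-P_t$. Let $\mathcal X_0$ and $\mathcal X$ be the centred balls of radii 1 and 2 in $\mathbb R^p$. We estimate $S(t\mid x)$ on $\mathcal X_0$ from the subjects in $\mathcal X$. The covariate density of the risk set is

$$\pi_t(x)=f_X(x)\,{\rm pr}(Y\ge t\mid X=x)\,1(x\in\mathcal X).$$

The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the Lebesgue $L^2$ norm of a function, with inner product $\langle\cdot,\cdot\rangle$. The constants $s>1$, $\alpha\in(0,1]$, $a\ge0$ and $L\ge1$ are those of the assumptions in Section 4.

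### 2.2 Local estimating equations for the cumulative hazard

Given a pilot projection $\widetilde P_t$, a bandwidth $h\le1$ and a point $x\in\mathcal X_0$, set

$$A_t=h^{-1}\widetilde P_t+(I_p-\widetilde P_t),\qquad \xi_i=A_t(X_i-x),\qquad n_h=n/\det A_t .$$

The neighbourhood $|\xi_i|\le1$ is narrow only along the pilot subspace, and $n_h=nh^d$ for a pilot of rank $d$.

Let $K$ be an infinitely differentiable density supported in the unit ball. Fix an integer $q\ge s+a/2$, and let $U(\xi)$ list the monomials of degree at most $q$ in $p$ variables, beginning with 1. Consider the counting process equations

$$\sum_{i=1}^nK(\xi_i)U(\xi_i)\{dN_i(t)-Y_i(t)U(\xi_i)^{\rm T}d\beta(t)\}=0 .$$

The first component of their solution is an anisotropic version of the local Nelson–Aalen estimator of Li and Doss (1995). To guard against singular designs, put

$$\widehat G_t(x)=n_h^{-1}\sum_iK(\xi_i)U(\xi_i)U(\xi_i)^{\rm T}Y_i(t),\qquad c_0=\frac1{2L}\lambda_{\min}\Big(\int KUU^{\rm T}\Big),$$

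and let $\Gamma(\widehat G)$ be obtained by replacing each eigenvalue $y$ of $\widehat G$ by $1/\max(y,c_0)$. Our estimator is

$$\widehat\Lambda(t\mid x)=\sum_i\int_0^tW_i(u,x)\,dN_i(u),\qquad W_i(t,x)=n_h^{-1}e_1^{\rm T}\Gamma\{\widehat G_t(x)\}U(\xi_i)K(\xi_i), \tag{2}$$

and $\widehat S=\exp\{-\max(\widehat\Lambda,0)\}$.

### 2.3 Recovering the subspace

Gradients of the hazard lie in $\mathcal S_t$, and weighted averages of them can be estimated by integrating by parts. Fix an orthonormal basis $\varphi_1,\varphi_2,\ldots$ of $L^2(\mathcal X_0)$ consisting of smooth functions that vanish near the boundary. Let $J$ be a sufficiently large constant, specified in Appendix B.

Divide $[0,1]$ into equal intervals $I$ of length $|I|\asymp n^{-1/(2\alpha+1)}$, and write $\widehat\Lambda(I\mid x)$ for the increment over $I$. Form the $p\times J$ matrix

$$\widehat H_I=-|I|^{-1}\int\{\nabla\varphi_1(x),\ldots,\nabla\varphi_J(x)\}\,\widehat\Lambda(I\mid x)\,dx . \tag{3}$$

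For $t\in I$, let $\widehat P_t$ project onto its $d$ leading left singular vectors.

## 3 Implementation and Algorithm

We alternate (2) and (3) while shrinking the bandwidth. This is the structural adaptation scheme that Hristache et al. (2001) and Dalalyan, Juditsky and Spokoiny (2008) developed for regression with a fixed subspace.

**Algorithm 1.**

*Input:* the data and an exponent $0<\gamma<\min\{1/d,\ \alpha/(2\alpha+1)\}$.

*Step 1:* Put $\gamma_0=\min\{\gamma,1/(2p)\}$ and $\gamma_k=\min(s\gamma_{k-1},\gamma)$. Let $k_*$ be the first $k\ge1$ with $\gamma_k=\gamma$. Split the sample into equal parts numbered $0,\ldots,k_*$, and set $\widetilde P_t=I_p$.

*Step 2:* For $k=0,\ldots,k_*$, compute (2) and (3) from part $k$ with $h=n^{-\gamma_k}$, and then replace $\widetilde P_t$ by $\widehat P_t$.

*Output:* $\widehat S$ and $\widehat P_t$ from the last stage.

Since $k_*$ does not depend on the sample size, we continue to write $n$ for the size of a part. The algorithm involves no nonconvex optimization and no model for the censoring distribution.

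## 4 Minimax Rates

We use the following assumptions.

**Assumption 1.** $X$ has a density on $\mathcal X$, and $1/L\le\pi_t(x)\le L$ for $x\in\mathcal X$ and $0<t\le1$.

**Assumption 2.** Model (1) holds on $[0,1]\times\mathcal X$, with $\|g_t\|_{C^s(\mathbb R^d)}\le L$ and $\|P_t-P_u\|\le L|t-u|^\alpha$. For every interval $I\subset[0,1]$ with $0<|I|\le1/L$, every $t\in I$ and every unit vector $v\in\mathcal S_t$,

$$\int_{\mathcal X_0}\Big\{|I|^{-1}\int_Iv^{\rm T}\nabla\lambda(u\mid x)\,du\Big\}^2dx\ge1/L. \tag{4}$$

Here $C^s$ is the usual Hölder class, with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder of order $s-\lceil s\rceil+1$. Condition (4) identifies $\mathcal S_t$. It holds for large $L$ if $\nabla\lambda$ is jointly continuous and its values on $\mathcal X_0$ span $\mathcal S_t$ at each time. The link is otherwise only measurable in time.

**Assumption 3.** For every unit vector $v\in\mathbb R^p$ and every $r>0$, the set $\{t\in[0,1]:|Q_tv|\le r\}$ has Lebesgue measure at most $Lr^a$.

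This limits the time the subspace spends near any one direction. It is void for $a=0$. For $a\ge1$ we call a path *$a$-regular* if it satisfies Assumption 3 and is Hölder of order $1/a$. Constant paths are called $0$-regular. Section 5 gives examples.

**Assumption 4.** $|\pi_t(x)-\pi_u(x)|\le L|t-u|$ for all $x$ and all $t,u\in(0,1]$.

Assumption 4 holds for large $L$ if the censoring hazard is bounded on $(0,1)$. It serves only to remove a logarithm. None of the assumptions asks for continuity of $\pi_t(x)$ in $x$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3, and let $\mathcal P_0$ be the subclass also satisfying Assumption 4. Put $\kappa_n=1$ if $a=0$ or Assumption 4 holds, and $\kappa_n=\log^2n$ otherwise. The notation $\lesssim$ hides constants that do not depend on $n$ or on the member of $\mathcal P$. All bounds are for large $n$.

Fix an integer $m>a/2$. With $\mathcal F$ denoting the Fourier transform, define

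$$\|f\|_{[t]}^2=\int_{\mathbb R^p}(1+|k|)^a(1+|Q_tk|)^{-2m}|\mathcal Ff(k)|^2dk .$$

This controls $a/2$ Sobolev derivatives of smooth averages of $f$ over the directions orthogonal to $\mathcal S_t$.

**Lemma 1 (Averaging over nested risk sets).** *Under Assumptions 1 and 3, $\int_0^1\|f\|_{[t]}^2dt\lesssim\|f\|^2$ for all $f\in L^2(\mathbb R^p)$. Moreover, there is a measurable map $t\mapsto t^*$ of $(0,1]$ into itself such that*

$$\sup_t\|\pi_t-\pi_{t^*}\|\lesssim n^{-1},\qquad\int_0^1\|\pi_{t^*}\|_{[t]}^2\,dt\lesssim\kappa_n .$$

Thus motion supplies, on average over time, the kind of risk set smoothness that the theory for a fixed subspace assumes. The next lemma turns this into a bias bound. For a fixed pilot, let

$$D_t(x)=\sum_iW_i(t,x)Y_i(t)\lambda(t\mid X_i),\qquad b_t(x)=E D_t(x)-\lambda(t\mid x),$$

so that the bias of $\widehat\Lambda(t\mid x)$ is $\int_0^tb_u(x)du$.

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $h=n^{-\gamma}$ with $0<\gamma<1/d$. Let the pilot be nonrandom and of rank $d$, with $\sup_t\|\widetilde P_t-P_t\|\lesssim h$. Then, for every $f\in L^2(\mathcal X_0)$,*

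$$\int_0^1\langle f,b_t\rangle^2dt\lesssim(\kappa_nh^{2s+a}+n^{-2})\|f\|^2 .$$

The usual pointwise argument gives only $h^{2s}$. We can now state the main results. Infima are over all estimators.

**Theorem 1 (Survival function).**

*(i) Suppose $1/\alpha<2s+a+d-2$, which is automatic if $\alpha=1$ or $a=1/\alpha$. Uniformly over $\mathcal P$, Algorithm 1 with $\gamma=1/(2s+a+d)$ satisfies*

$$E\sup_{0\le t\le1}\int_{\mathcal X_0}\{\widehat S(t\mid x)-S(t\mid x)\}^2dx\lesssim\kappa_n\,n^{-(2s+a)/(2s+a+d)} .$$

*(ii) Let $a=0$ or $1\le a\le1/\alpha$. Fix any $a$-regular path, and let $L$ be sufficiently large. Let $\mathcal P_1$ consist of the laws in $\mathcal P_0$ with this path, with $X$ uniform on $\mathcal X$ and with $C=1$. Then*

$$\inf_{\widehat S}\sup_{\mathcal P_1}E\int_{\mathcal X_0}\{\widehat S(1\mid x)-S(1\mid x)\}^2dx\gtrsim n^{-(2s+a)/(2s+a+d)} .$$

**Theorem 2 (Moving subspace).** *Put $d_*=(s+a/2)(2+1/\alpha)$ and $\mathcal R(\widehat P)=E\int_0^1\|\widehat P_t-P_t\|^2dt$.*

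*(i) If $d<d_*$, then Algorithm 1 with any $1/d_*<\gamma<\min\{1/d,\alpha/(2\alpha+1)\}$ satisfies*

$$\sup_{\mathcal P}\mathcal R(\widehat P)\lesssim n^{-2\alpha/(2\alpha+1)} .$$

*(ii) Let $a=0$ or $1\le a\le1/\alpha$, and let $L$ be sufficiently large. Suppose $p\ge(r_a+1)d+1$, where $r_0=0$, $r_1=1$ and $r_a$ is given in Example 2. Then*

$$\inf_{\widehat P}\sup_{\mathcal P_0}\mathcal R(\widehat P)\gtrsim n^{-2\alpha/(2\alpha+1)},$$

*even if the link is known and $C=1$.*

*(iii) If, in addition to the conditions of (ii), $d>d_*$, then for some $\epsilon>0$*

$$\inf_{\widehat P}\sup_{\mathcal P_0}\mathcal R(\widehat P)\gtrsim n^{-2\alpha/(2\alpha+1)+\epsilon},$$

*even if $X$ is known to be uniform on $\mathcal X$.*

The proof of (iii) perturbs the link and the censoring law by the same random signs. This device is borrowed from the lower bounds of Robins et al. (2009) for functionals. Aronow and Lopatto (2026) and Dobriban et al. (2026) study related effects of rough designs in variance estimation. The additional difficulty here is that one censoring law must conceal the subspace in all of its positions. Each position receives only a share of the available roughness, and this produces the term $a/2$.

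## 5 Examples

**Example 1 (Smooth rotation).** Suppose $P_t$ is continuously differentiable and $\dot P_tv\ne0$ for every nonzero $v\in\mathcal S_t$. By compactness, $|Q_uv|\gtrsim|t-u|\,|v|$ for $v\in\mathcal S_t$ and $|t-u|$ below some constant. Hence two such times at which a unit vector is within $r$ of the subspace are $O(r)$ apart, and the path is 1-regular.

This covers $\lambda(t\mid X)=g_t\{\beta(t)^{\rm T}X\}$ whenever $\beta$ is continuously differentiable and $\beta(t),\dot\beta(t)$ are linearly independent. For $\beta(t)=(1,t,\ldots,t^{p-1})^{\rm T}$, the central subspace is $\mathbb R^p$. With $s=2$ and $\alpha=1$, the theorems give the following.

| | Squared error for $S$, $d=1$ | Squared error for $S$, $d=2$ | $d_*$ |
|---|---|---|---|
| Subspace may stand still, $a=0$ | $n^{-4/5}$ | $n^{-2/3}$ | $6$ |
| Subspace rotates, $a=1$ | $n^{-5/6}$ | $n^{-5/7}$ | $15/2$ |

In particular, for $d=7$ the path can be estimated at rate $n^{-1/3}$ over the second class but not over the first.

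**Example 2 (Regular paths of every dimension).** For $a\ge1$ there are an integer $r_a$ and a map $\omega:[0,1]\to\mathbb R^{r_a}$ with $|\omega(t)-\omega(u)|\asymp|t-u|^{1/a}$. For $a=1$ take $\omega(t)=t$. For $a>1$ this is the embedding theorem of Assouad (1983). For $a=0$ omit $\omega$.

Let $p\ge(r_a+1)d+1$, and let $x^{(0)},\ldots,x^{(r_a)}$ be the first blocks of $d$ coordinates of $x$. For a function $\tau$ with $|\tau|\le1$, define the $p\times d$ matrix $Z_t$ by

$$Z_t^{\rm T}x=x^{(0)}+\sum_{l=1}^{r_a}\omega_l(t)x^{(l)}+\tau(t)x_pe_1, \tag{5}$$

and let $\mathcal S_t$ be its column space.

Suppose $a\ge1$ and a unit vector is within $r\le1/2$ of both $Z_tv$ and $Z_uv'$. Then $|v|\gtrsim1$, and the first block gives $|v-v'|\le2r$. The next blocks give $|\omega(t)-\omega(u)|\lesssim r$, so $|t-u|\lesssim r^a$. Thus Assumption 3 holds uniformly in $\tau$. For $\tau=0$ the path is $a$-regular.

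## 6 Discussion

Model (1) retains the $d$-dimensional smoothing of Sun et al. (2019) in problems where the central subspace offers no reduction. Allowing Lipschitz motion never worsens the rate for the survival function, and sustained motion improves it.

Several questions remain. Theorem 2 does not cover $d=d_*$, and it does not give the exact exponent when $d>d_*$. We do not know whether the factor $\log^2n$ is needed without Assumption 4. For $a>0$, Assumption 3 requires every direction of $\mathcal S_t$ to move, so a subspace with one fixed direction receives only the bounds for $a=0$. We have not treated paths smoother than Lipschitz as a separate class, or adaptation to unknown $(s,a,\alpha)$. Finally, $p$ is fixed throughout. It does not enter the exponents, but it enters the constants, notably through the first stage of Algorithm 1.

---

# Supplementary Material

## A Proof of Lemma 1

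For $|k|\ge1$, Assumption 3 and $2m>a$ give

$$\int_0^1(1+|Q_tk|)^{-2m}dt=\int_0^\infty\frac{2m\,{\rm Leb}\{t:|Q_tk|\le y\}}{(1+y)^{2m+1}}\,dy\lesssim|k|^{-a}.$$

For $|k|<1$ the left side is at most one. Hence any measurable family $f_t$ satisfies

$$\int_0^1\|f_t\|_{[t]}^2dt\lesssim\int\sup_t|\mathcal Ff_t(k)|^2dk. \tag{6}$$

A constant family gives the first claim.

If $a=0$, take $t^*=t$ and use $\|\pi_t\|_{[t]}\lesssim\|\pi_t\|\lesssim1$. Under Assumption 4, take $t^*=t$ again. We have $\pi_t=\pi_1-\int_t^1\dot\pi_udu$ with $|\dot\pi_u|\le L1_{\mathcal X}$, so

$$\sup_t|\mathcal F\pi_t|^2\le2|\mathcal F\pi_1|^2+2\int_0^1|\mathcal F\dot\pi_u|^2du .$$

Plancherel's theorem and (6) finish this case.

The general case uses the dyadic argument of Rademacher and Menshov, as adapted to nested sets by Christ and Kiselev (2001). The mass $\int\pi_t$ is bounded and nonincreasing in $t$. Split its range into $n^2$ equal parts. Their nonempty preimages are intervals. Choose one point from each, say $t_1<\cdots<t_l$ with $l\le n^2$, and let $t^*$ be the point chosen from the interval containing $t$.

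Because risk sets are nested, $\pi_t-\pi_{t^*}$ has constant sign. Therefore

$$\|\pi_t-\pi_{t^*}\|^2\le L\Big|\int\pi_t-\int\pi_{t^*}\Big|\lesssim n^{-2}.$$

The increments $\pi_{t_j}-\pi_{t_{j+1}}$ are nonnegative, and their sum is at most $L1_{\mathcal X}$. Let $\Delta_{ij}$ be their sum over the $j$th dyadic block of $2^i$ consecutive indices. At each level $i$,

$$\sum_j\|\Delta_{ij}\|^2\le L\sum_j\int\Delta_{ij}\lesssim1 .$$

Each $\pi_{t_1}-\pi_{t^*}$ is a sum of at most one block from each of $O(\log n)$ levels. By the Cauchy–Schwarz inequality,

$$\int\sup_t|\mathcal F(\pi_{t_1}-\pi_{t^*})|^2dk\lesssim\log n\sum_{i,j}\|\Delta_{ij}\|^2\lesssim\log^2n .$$

Now apply (6). ∎

## B Stochastic errors and the iteration

Consider one stage of Algorithm 1, conditionally on the earlier stages. Assume that either it is stage 0, or $\sup_t\|\widetilde P_t-P_t\|\lesssim h$. In both cases $n_h$ is a positive power of $n$. Also, for $x\in\mathcal X_0$, the inequality $|\xi_i|\le1$ implies $X_i\in\mathcal X$ and $|B_t^{\rm T}(X_i-x)|\lesssim h$.

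The matrix

$$G_t(x)=E\widehat G_t(x)=\int K(\xi)U(\xi)U(\xi)^{\rm T}\pi_t(x+A_t^{-1}\xi)\,d\xi$$

is bounded, with eigenvalues at least $2c_0$. Rosenthal's inequality gives, for each fixed $R\ge2$,

$$E\|\widehat G_t(x)-G_t(x)\|^R\lesssim n_h^{-R/2}. \tag{7}$$

The weights $W_i$ are predictable. With the martingale $\mathcal M(t,x)=\sum_i\int_0^tW_i(u,x)dM_i(u)$, we have

$$\widehat\Lambda(t\mid x)-\Lambda(t\mid x)=\mathcal M(t,x)+\int_0^t\{D_u(x)-ED_u(x)\}du+\int_0^tb_u(x)du. \tag{8}$$

**Lemma 3.** *Uniformly in $x\in\mathcal X_0$ and $t$, both $E\sup_u\mathcal M(u,x)^2$ and ${\rm var}\,D_t(x)$ are $O(1/n_h)$. For a bounded function $f$ on $\mathcal X_0$, ${\rm var}\langle f,D_t\rangle\lesssim1/n$. The martingale $\langle f,\mathcal M(t,\cdot)\rangle$ has jumps $O(1/n)$ and predictable variation $O(|I|/n)$ over any interval $I$.*

*Proof.* We have $|W_i|\lesssim n_h^{-1}1(|\xi_i|\le1)$. The event $|\xi_i|\le1$ has probability $O(n_h/n)$ for fixed $x$, and it defines a set of $x$ of volume $O(n_h/n)$ for fixed $X_i$. Hence $E\sum_iW_i^2\lesssim1/n_h$ and $|\langle f,W_i\rangle|\lesssim1/n$. With Doob's inequality, this proves the statements on martingales.

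The map $\Gamma$ is bounded and Lipschitz on symmetric matrices. Deleting subject $i$ therefore changes $D_t(x)$ by at most a constant times

$$n_h^{-1}1(|\xi_i|\le1)\Big\{1+n_h^{-1}\sum_{j\ne i}1(|\xi_j|\le1)\Big\}.$$

The factor in braces is independent of subject $i$ and has bounded second moment. The change in $D_t(x)$ thus has second moment $O\{1/(nn_h)\}$. By Minkowski's inequality given $X_i$, the change in $\langle f,D_t\rangle$ has second moment $O(n^{-2})$. The Efron–Stein inequality gives both variance bounds. ∎

Put $\rho_n=n^{-\alpha/(2\alpha+1)}$. The intervals in (3) satisfy $|I|^\alpha\asymp(n|I|)^{-1/2}\asymp\rho_n$. Define $H_I$ as in (3), with $\Lambda$ in place of $\widehat\Lambda$. Its $j$th column is $|I|^{-1}\int_I\int\varphi_j(x)\nabla\lambda(u\mid x)\,dx\,du$.

Since $s>1$, the functions of $x$ inside the braces in (4) lie in a fixed compact subset of $L^2(\mathcal X_0)$. Choose $J$ so that, on this compact set, the squared coefficients beyond the $J$th sum to at most $1/(2L)$. Then $|v^{\rm T}H_I|^2\ge1/(2L)$ for $t\in I$ and unit $v\in\mathcal S_t$.

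Thus $P_tH_I$ has column space $\mathcal S_t$, and its $d$th singular value is bounded below. Since $P_tH_I$ has rank $d$, we have $\|(I_p-\widehat P_t)P_tH_I\|\le2\|\widehat H_I-P_tH_I\|$. Also $\|H_I-P_tH_I\|\lesssim|I|^\alpha$. Projections of equal rank satisfy $\|\widehat P_t-P_t\|=\|(I_p-\widehat P_t)P_t\|$, so

$$\|\widehat P_t-P_t\|\lesssim\|\widehat H_I-H_I\|+\rho_n,\qquad t\in I. \tag{9}$$

**Lemma 4.** *With probability $1-O(1/n)$, $\sup_t\|\widehat P_t-P_t\|\lesssim h^s+\rho_n(\log n)^{1/2}$.*

*Proof.* Each entry of $\widehat H_I-H_I$ equals $|I|^{-1}\langle f,\widehat\Lambda(I\mid\cdot)-\Lambda(I\mid\cdot)\rangle$ for one of finitely many bounded functions $f$.

A martingale started at zero, with jumps at most $c$ and predictable variation at most $V$, exceeds $y$ with probability at most $\exp[-y^2/\{2(cy+V)\}]$ (van de Geer, 1995, Lemma 2.1). By Lemma 3 and a union bound, the martingale parts of all entries, for all $I$, are $O\{\rho_n(\log n)^{1/2}\}$ with probability $1-O(1/n)$.

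For $|\xi_i|\le1$, Taylor's theorem gives $\lambda(t\mid X_i)=c^{\rm T}U(\xi_i)+O(h^s)$, where $c$ does not depend on $i$ and $c_1=\lambda(t\mid x)$. If $\|\widehat G-G\|\le c_0$, then $\Gamma(\widehat G)=\widehat G^{-1}$, and so $|D_t(x)-\lambda(t\mid x)|\lesssim h^s$. In every case $|D_t(x)|\lesssim\|\widehat G\|$. Hence, for any fixed $R\ge2$,

$$|D_t(x)-\lambda(t\mid x)|\lesssim h^s+\|\widehat G_t(x)-G_t(x)\|^R .$$

Choose $R$ so that (7) is $O(n^{-3})$. By Markov's inequality, the last term has integral at most $n^{-2}$ over $[0,1]\times\mathcal X_0$, with probability $1-O(1/n)$. Since $|I|\ge1/n$, the result follows from (9). ∎

Write $h_k=n^{-\gamma_k}$. The definition of $\gamma_k$ and the inequality $\gamma<\alpha/(2\alpha+1)$ give $h_{k-1}^s+\rho_n(\log n)^{1/2}\lesssim h_k$. By induction over the finitely many stages, the pilot used in the last stage satisfies

$$\sup_t\|\widetilde P_t-P_t\|\lesssim n^{-\gamma}\quad\text{with probability }1-O(1/n). \tag{10}$$

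## C Proof of Lemma 2

Fix $t$, and drop it from $A_t$, $B_t$, $Q_t$ and $g_t$.

**Step 1: the expected smoother.** For a function $\phi$ bounded on $\mathcal X$, put

$$\widehat v(\phi)=n_h^{-1}\sum_iK(\xi_i)U(\xi_i)Y_i(t)\phi(X_i),$$

so that $D_t(x)=e_1^{\rm T}\Gamma(\widehat G)\widehat v\{\lambda(t\mid\cdot)\}$. Fix an integer $R\ge2$ with $n_h^{-R/2}\le1/n$, and set

$$\Delta=G^{-1}(G-\widehat G),\qquad\Xi=\sum_{r<R}\Delta^rG^{-1},\qquad\mathcal T\phi(x)=E\{e_1^{\rm T}\Xi\,\widehat v(\phi)\}.$$

Then $\Xi\widehat G={\rm Id}-\Delta^R$. Considering separately whether $\|\widehat G-G\|\le c_0$ or not, we obtain $\|\Gamma(\widehat G)-\Xi\|\lesssim\|\widehat G-G\|^R$. By (7),

$$ED_t(x)=\mathcal T\{\lambda(t\mid\cdot)\}(x)+O(1/n). \tag{11}$$

If $\phi(y)=c^{\rm T}U\{A(y-x)\}$, then $\widehat v(\phi)=\widehat Gc$, and so

$$\mathcal T\phi(x)=c_1+O(|c|/n). \tag{12}$$

The variable $e_1^{\rm T}\Xi\,\widehat v(\phi)$ is a polynomial in the entries of $G^{-1}$ and in sample averages $n_h^{-1}\sum_i\psi(\xi_i)Y_i(t)$. In each monomial, exactly one average carries the further factor $\phi(X_i)$. To take the expectation of a product of $k$ averages, group the terms according to which subject indices coincide. A pattern with $j$ distinct subjects gives a product of $j$ integrals in $\xi$, with coefficient

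$$n(n-1)\cdots(n-j+1)\,h^{dj}n_h^{-k}\le n_h^{j-k}\le1 .$$

Consequently, with $\pi=\pi_t$,

$$\mathcal T\phi(x)=\sum_{\psi\in\Psi}c_\psi(x)\int\psi(\xi)\,(\phi\pi)(x+A^{-1}\xi)\,d\xi. \tag{13}$$

Here $\Psi$ is a fixed finite family of smooth functions supported in the unit ball. Each $c_\psi$ is a polynomial, of bounded degree and with bounded coefficients, in $1/\det G$ and the functions

$$V_{\psi'}(x)=\int\psi'(\xi)\pi(x+A^{-1}\xi)\,d\xi,\qquad\psi'\in\Psi .$$

The entries of $G$ are among these functions. Replace $1/\det G$ by $\Phi(\det G)$, where $\Phi$ is smooth, vanishes at zero, and equals $1/y$ for $y\ge(2c_0)^{\dim U}$. This changes nothing on $\mathcal X_0$, and it defines $c_\psi$ as a bounded function on $\mathbb R^p$.

By (13) and Young's convolution inequality, replacing $\pi_t$ by $\pi_{t^*}$ changes $\mathcal T\{\lambda(t\mid\cdot)\}$ by $O(\|\pi_t-\pi_{t^*}\|)=O(1/n)$ in $L^2(\mathcal X_0)$. Property (12) is retained, because the new operator is the same construction with $Y_i(t^*)$ in place of $Y_i(t)$. From now on, $\pi=\pi_{t^*}$.

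**Step 2: regularity of the equivalent kernel.** Substitute $\xi=A(hB\zeta+y)$, with $\zeta\in\mathbb R^d$ and $y\in\mathcal S_t^\perp$. This linear map has determinant $\pm1$. It is bounded, since $\|hA\|\le1$ and $\|AQ\|\le1+\|\widetilde P_t-P_t\|/h$. Its inverse is therefore bounded too. Hence $\widetilde\psi(\zeta,y)=\psi\{A(hB\zeta+y)\}$ has uniformly bounded support and derivatives. Define

$$F_\psi(x,\zeta)=\int_{\mathcal S_t^\perp}\widetilde\psi(\zeta,y)\,\pi(x+hB\zeta+y)\,dy,\qquad w(x,\zeta)=\sum_\psi c_\psi(x)F_\psi(x,\zeta).$$

Then $V_\psi=\int F_\psi\,d\zeta$, and $w$ has bounded support. For $x\in\mathcal X_0$ and multi-indices $|\beta|\le q$, (13) and (12) give

$$\mathcal T\{\lambda(t\mid\cdot)\}(x)=\int w(x,\zeta)\,g(B^{\rm T}x+h\zeta)\,d\zeta,\qquad\int w(x,\zeta)\,\zeta^\beta d\zeta=1(\beta=0)+O(1/n). \tag{14}$$

We need two properties of $w$, both uniform in $\zeta$.

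(a) The function $w(\cdot,\zeta)$ and its derivatives along $\mathcal S_t^\perp$ up to order $m$ are bounded.

Indeed, a shift of $x$ along $\mathcal S_t^\perp$ can be transferred to $\widetilde\psi$. So $F_\psi$ and $V_\psi$ have this property, and hence so does $w$.

(b) $\|w(\cdot,\zeta)\|_{H^{a/2}}\lesssim\|\pi\|_{[t]}$, where $H^{a/2}$ is the $L^2$ Sobolev space.

To see this, note that the Fourier transform of $F_\psi(\cdot,\zeta)$ has modulus

$$|\mathcal F\pi(k)|\,\Big|\int_{\mathcal S_t^\perp}\widetilde\psi(\zeta,y)e^{ik\cdot y}dy\Big|\lesssim(1+|Qk|)^{-m}|\mathcal F\pi(k)| .$$

Thus $F_\psi(\cdot,\zeta)$ and $V_\psi$ obey the stated bound. For $a=0$ this suffices, since $c_\psi$ is bounded. For $a>0$ we use two standard facts about uniformly bounded functions (Bahouri, Chemin and Danchin, 2011, Corollary 2.86 and Theorem 2.87):

$$\|f_1f_2\|_{H^{a/2}}\lesssim\|f_1\|_{H^{a/2}}+\|f_2\|_{H^{a/2}},\qquad\|\Phi(f_1)\|_{H^{a/2}}\lesssim\|f_1\|_{H^{a/2}},$$

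the second for smooth $\Phi$ with $\Phi(0)=0$. Applying them finitely many times proves (b).

**Step 3: testing against an oscillating ridge function.** Extend $f$ by zero, and put $\mathcal E_t=\|f\|_{[t]}+\|f\|\,\|\pi_{t^*}\|_{[t]}$. Let $\chi$ be a bounded function on $\mathbb R^d$ whose spectrum lies in $2^{j-1}\le|k|\le2^{j+1}$, with $j\ge1$. We claim that

$$\Big|\int f(x)\,w(x,\zeta)\,\chi(B^{\rm T}x)\,dx\Big|\lesssim2^{-ja/2}\|\chi\|_\infty\mathcal E_t. \tag{15}$$

For $j=0$ and any bounded $\chi$, the same bound is immediate from (b).

Split $f$ and $w(\cdot,\zeta)$ into their parts with frequencies below and above $2^{j-3}$, and write

$$fw=f_{\rm lo}w_{\rm lo}+f_{\rm lo}w_{\rm hi}+f_{\rm hi}w .$$

The first product is integrable with spectrum in $|k|\le2^{j-2}$. This is separated from the spectrum of $\chi(B^{\rm T}\cdot)$, so it contributes zero.

The second contributes at most $\|\chi\|_\infty\|f\|\,\|w_{\rm hi}\|$, and $\|w_{\rm hi}\|\lesssim2^{-ja/2}\|\pi\|_{[t]}$ by (b).

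For the third, note that $\chi(B^{\rm T}x)$ is constant along $\mathcal S_t^\perp$. By (a), the Fourier transform of $w(x,\zeta)\chi(B^{\rm T}x)$, multiplied by $(1+|Qk|)^m$, has $L^2$ norm $O(\|\chi\|_\infty)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the contribution is at most a constant times

$$\|\chi\|_\infty\Big\{\int_{|k|>2^{j-3}}(1+|Qk|)^{-2m}|\mathcal Ff(k)|^2dk\Big\}^{1/2}\lesssim2^{-ja/2}\|\chi\|_\infty\|f\|_{[t]} .$$

This proves (15).

**Step 4: summing over frequencies.** Take the Littlewood–Paley decomposition $g=\sum_{j\ge0}g^{(j)}$. For $j\ge1$ the piece $g^{(j)}$ has spectrum in $2^{j-1}\le|k|\le2^{j+1}$. Since $g\in C^s$, we have $\|\partial^\beta g^{(j)}\|_\infty\lesssim2^{j(|\beta|-s)}$ for all $j\ge0$. Define

$$\chi_{j,\zeta}(z)=\begin{cases}g^{(j)}(z+h\zeta)-\sum_{|\beta|\le q}\partial^\beta g^{(j)}(z)(h\zeta)^\beta/\beta!,&2^jh\le1,\\[2pt] g^{(j)}(z+h\zeta)-g^{(j)}(z),&2^jh>1.\end{cases}$$

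Its spectrum is contained in that of $g^{(j)}$. For bounded $\zeta$, $\|\chi_{j,\zeta}\|_\infty\lesssim2^{-js}\min(1,2^jh)^{q+1}$. By (14), uniformly on $\mathcal X_0$,

$$\mathcal T\{\lambda(t\mid\cdot)\}(x)-\lambda(t\mid x)=\sum_{j\ge0}\int w(x,\zeta)\,\chi_{j,\zeta}(B^{\rm T}x)\,d\zeta+O(1/n).$$

Combining this with Step 1 and (15), and using $q+1>s+a/2$, we get

$$|\langle f,b_t\rangle|\lesssim\mathcal E_t\sum_{j\ge0}2^{-j(s+a/2)}\min(1,2^jh)^{q+1}+\frac{\|f\|}n\lesssim h^{s+a/2}\mathcal E_t+\frac{\|f\|}n .$$

Finally, Lemma 1 gives $\int_0^1\mathcal E_t^2dt\lesssim\kappa_n\|f\|^2$. ∎

## D Proofs of the upper bounds

Both losses are bounded, so failure of (10) contributes $O(1/n)$ to the risk. We condition on a pilot satisfying (10).

**Proof of Theorem 1(i).** The hypothesis says exactly that $\gamma<\alpha/(2\alpha+1)$, and clearly $\gamma<1/d$. By duality and Lemma 2,

$$\sup_t\Big\|\int_0^tb_u\,du\Big\|_{L^2(\mathcal X_0)}^2\le\sup_{\|f\|=1}\int_0^1\langle f,b_u\rangle^2du\lesssim\kappa_nh^{2s+a}+n^{-2}.$$

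By Lemma 3, the other two terms of (8) contribute $O\{1/(nh^d)\}$. Since $|\widehat S-S|\le|\widehat\Lambda-\Lambda|$ and $h^{2s+a}=1/(nh^d)$, the result follows. ∎

**Proof of Theorem 2(i).** The range for $\gamma$ is nonempty because $d<d_*$ and $s+a/2>1$. By (9), it suffices to bound $\sum_I|I|\,E\|\widehat H_I-H_I\|^2$.

Apply (8) to each entry. By Lemma 3, the first two terms contribute $O\{1/(n|I|)+1/n\}=O(\rho_n^2)$. The bias contributes

$$\sum_I|I|^{-1}\Big(\int_I\langle f,b_t\rangle dt\Big)^2\le\int_0^1\langle f,b_t\rangle^2dt\lesssim n^{-\gamma(2s+a)}\log^2n+n^{-2}.$$

This is $O(\rho_n^2)$, because $\gamma(2s+a)>(2s+a)/d_*=2\alpha/(2\alpha+1)$. ∎

## E Proofs of the lower bounds

Throughout, $X$ is uniform on $\mathcal X$. Links are specified on the relevant bounded set and extended by a smooth cutoff.

We use the standard Kullback–Leibler formula for two hazards $\lambda,\lambda'$ with a common censoring law and $C\le1$. If both are bounded above and away from zero, the divergence per subject is

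$$\iint\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\pi_t\,dx\,dt\lesssim\int_0^1\!\!\int_{\mathcal X}(\lambda-\lambda')^2dx\,dt. \tag{16}$$

### E.1 Proof of Theorem 1(ii)

Let $h=n^{-1/(2s+a+d)}$. Divide $[0,1]$ into $\nu=\lceil h^{-a}\rceil$ equal intervals $I_j$ with left endpoints $t_j$. Regularity of the path gives $\|P_t-P_{t_j}\|\lesssim h$ on $I_j$.

Let $\phi\ge0$ be a nonzero smooth function supported in the open unit ball of $\mathbb R^d$. Choose of order $h^{-d}$ points $z_k$ in the ball of radius $1/2$, at mutual distances at least $2h$. For independent uniform signs $\varepsilon_{jk}$ and a small constant $c_1>0$, set

$$\lambda(t\mid x)=1+|P_tx|^2+\sum_{j,k}\varepsilon_{jk}\psi_{jk}(t,x),\qquad\psi_{jk}(t,x)=c_1h^s\,1(t\in I_j)\,\phi\Big(\frac{B_{t_j}^{\rm T}P_tx-z_k}h\Big).$$

This hazard depends on $x$ through $P_tx$, and its link has bounded $C^s$ norm. The function $1+|P_tx|^2$ satisfies (4) for large $L$, and the perturbation has gradient $O(h^{s-1})$. So all these laws belong to $\mathcal P_1$ when $L$ is large.

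The $\psi_{jk}$ have disjoint supports in $(t,x)$. The log-likelihood

$$\sum_i\int\{\log\lambda(t\mid X_i)\,dN_i(t)-Y_i(t)\lambda(t\mid X_i)\,dt\}$$

is therefore a sum of terms, each involving at most one sign. Hence the signs are independent given the data.

By (16), changing one sign changes the law of the sample by a divergence $O(c_1^2nh^{2s+d}/\nu)=O(c_1^2)$. For small $c_1$, the two laws of the data given $\varepsilon_{jk}=\pm1$ are thus within total variation $1/2$. This distance equals $E|E(\varepsilon_{jk}\mid{\rm data})|$, so $E\,{\rm var}(\varepsilon_{jk}\mid{\rm data})\ge1/2$.

Put $\Psi_{jk}(x)=\int_0^1\psi_{jk}(t,x)dt$. By posterior independence, the Bayes risk for $\Lambda(1\mid\cdot)$ in $L^2(\mathcal X_0)$ is at least $\frac12\sum_{j,k}\int_{\mathcal X_0}\Psi_{jk}^2$.

On $I_j$, the matrix $B_{t_j}^{\rm T}P_t$ is within $O(h)$ of $B_{t_j}^{\rm T}$. It follows that $\int_{\mathcal X_0}\Psi_{jk}\gtrsim h^{s+d}/\nu$. It also follows that, within $\mathcal X_0$, the function $\Psi_{jk}$ is supported where $|B_{t_j}^{\rm T}x-z_k|\lesssim h$, a set of volume $O(h^d)$. By the Cauchy–Schwarz inequality, $\int_{\mathcal X_0}\Psi_{jk}^2\gtrsim h^{2s+d}/\nu^2$. There are of order $\nu h^{-d}$ terms, so the Bayes risk is at least of order $h^{2s}/\nu\asymp h^{2s+a}$.

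The cumulative hazards are uniformly bounded. Truncating an estimator of $S$ and taking its logarithm therefore gives an estimator of $\Lambda$ whose error is larger by at most a constant factor. ∎

### E.2 Proof of Theorem 2(ii)

Let $\theta>0$ be small, and divide $[0,1]$ into equal intervals $\mathcal J$ of length $\ell\asymp\theta^{1/\alpha}$. On each one, let $\tau(t)$ be a tent function of height $\theta$, vanishing at the endpoints, multiplied by an independent uniform sign $\sigma_{\mathcal J}$. Then $\tau$ is $\alpha$-Hölder with bounded constant.

Write $z_t(x)=Z_t^{\rm T}x$ for the index (5), and $z_t^0(x)$ for the index with $\tau=0$. Take the link

$$g(z)=c_2+z_1+z_2^2+\cdots+z_d^2,$$

with $c_2$ so large that $g\ge2$ on the range of the index. With $\lambda^0(t\mid x)=g\{z_t^0(x)\}$, the hazard is

$$g\{z_t(x)\}=\lambda^0(t\mid x)+\tau(t)x_p. \tag{17}$$

The path is $\alpha$-Hölder because $a\le1/\alpha$, and it satisfies Assumption 3 by Example 2. The components $1,2z_2,\ldots,2z_d$ of $\nabla g$ at $z=z_t(x)$ are uniformly linearly independent in $L^2(\mathcal X_0)$, and the gradient of (17) is uniformly continuous in $t$. This gives (4). With $C=1$, these laws lie in $\mathcal P_0$ for large $L$.

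On $\mathcal J$, the two possible projections differ by at least a constant times $|\tau(t)|$. Suppose that, for each $\mathcal J$, the laws of the data given $\sigma_{\mathcal J}=\pm1$ are within total variation $1/2$. Then each interval contributes at least a constant times $\theta^2\ell$ to the Bayes risk, and hence

$$\inf_{\widehat P}\sup_{\mathcal P_0}\mathcal R(\widehat P)\gtrsim\theta^2. \tag{18}$$

By (16) and (17), changing one sign costs a divergence $O(n\ell\theta^2)$. Taking $\theta$ to be a small multiple of $\rho_n$ proves (ii). ∎

### E.3 Proof of Theorem 2(iii)

We keep the paths of Section E.2, with a larger $\theta$. We add to the link a random term whose conditional mean, given that a subject is at risk, nearly cancels $\tau(t)x_p$.

**Step 1: parameters.** For a small constant $\delta_0>0$, put

$$\eta=n^{-\delta_0},\qquad h=(\eta/n)^{1/d},\qquad\theta=(n\eta^{1/2})^{-\alpha/(2\alpha+1)} .$$

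The condition $d>d_*$ says that $(s+a/2)/d<\alpha/(2\alpha+1)$. We can therefore fix $\delta_0$ so small that

$$\theta\le\eta^2(\eta h)^{s+a/2}. \tag{19}$$

Divide $[0,1]$ into $\nu$ equal intervals $I_j$ with left endpoints $t_j$. Take $\nu=1$ if $a=0$. Otherwise take $\nu\asymp(\eta h)^{-a}$ with a sufficiently large constant. Since $\theta=o(\eta h)$, in both cases

$$|z_t(x)-z_{t_j}^0(x)|<\eta h,\qquad t\in I_j,\ x\in\mathcal X. \tag{20}$$

Also $\theta^{1/\alpha}\le1/\nu$, because $a\le1/\alpha$. So the intervals $\mathcal J$ can be chosen to refine the $I_j$. Finally, put $\mu=\eta\nu^{-1/2}$ and $\bar\theta=\theta/\mu$. By (19) and the definitions,

$$\bar\theta\lesssim\eta(\eta h)^s\le\eta^2,\qquad n\ell\theta^2\asymp\eta^{-1/2}. \tag{21}$$

**Step 2: the prior.** Tile $\mathbb R^d$ by cubes of side $h$, indexed by $k$. Let $k_j(x)$ be the cube containing $z_{t_j}^0(x)$. Choose smooth functions $0\le\phi_k\le1$ that vanish within distance $\eta h$ of the complement of cube $k$ and equal one at distance at least $2\eta h$ from it. Their derivatives of order $r$ can be taken to be $O\{(\eta h)^{-r}\}$.

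For further independent uniform signs $\varepsilon_{jk}$, let

$$\lambda(t\mid x)=g\{z_t(x)\}-\mu^{-1}\tau(t)\sum_k\varepsilon_{jk}\phi_k\{z_t(x)\},\qquad t\in I_j .$$

Let $C\in\{0,1\}$, with

$${\rm pr}(C=1\mid X=x)=\tfrac12\Big\{1+\Big[\mu x_p\sum_{j=1}^\nu\varepsilon_{j,k_j(x)}\Big]\Big\},$$

where the square brackets denote truncation to $[-1/2,1/2]$.

By (21), the added term of the link has $C^s$ norm $O\{\bar\theta(\eta h)^{-s}\}=o(1)$. The probability that $C=1$ lies in $[1/4,3/4]$. So every such law belongs to $\mathcal P_0$ for large $L$.

We have $\theta^2=\rho_n^2\,n^{\delta_0\alpha/(2\alpha+1)}$. By the argument for (18), it remains to show that the two laws of the data given $\sigma_{\mathcal J}=\pm1$ have total variation $o(1)$, uniformly in $\mathcal J$.

**Step 3: reduction to small groups.** Fix $\mathcal J\subset I_j$. Condition on the covariates, on all the other signs $\sigma$, and on the $\varepsilon_{j'k}$ with $j'\ne j$. These are independent of $\sigma_{\mathcal J}$, so it suffices to bound the expected conditional total variation.

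Group the subjects according to $k_j(X_i)$. By (20), the only unrevealed sign $\varepsilon$ that affects group $k$ is $\varepsilon_{jk}$. The groups are therefore independent given $\sigma_{\mathcal J}$.

Call a subject *isolated* if it is alone in its group and $z_{t_j}^0(X_i)$ is at least $3\eta h$ from the boundary of its cube. For an isolated subject, $\phi_k\{z_t(X_i)\}=1$ throughout $I_j$. The variable $z_{t_j}^0(X)$ has a bounded density with bounded support, and $nh^d=\eta$. Hence the number $n'$ of subjects that are not isolated satisfies $En'\lesssim\eta n$.

Fix an integer $k_0>1/\delta_0$. The probability that some group has more than $k_0$ members is $O(n\eta^{k_0})=o(1)$. Next put

$$s_i=\mu X_{ip}\sum_{j'\ne j}\varepsilon_{j',k_{j'}(X_i)} .$$

Hoeffding's inequality gives ${\rm pr}(\max_i|s_i|>\eta^{1/2})\le2n\exp\{-1/(8\eta)\}=o(1)$. We work outside these two exceptional events. The truncation is then inactive at every $X_i$.

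**Step 4: one group.** Let $\Pi_\pm$ be the law of the data from group $k$ given $\sigma_{\mathcal J}=\pm1$, with $\varepsilon=\varepsilon_{jk}$ integrated out. Let $\Pi_0$ be the corresponding law with $\tau$ set to zero on $\mathcal J$. Define

$$v_i=\ell+\int_{\mathcal J}dN_i,\qquad u_i=\nu^{-1}+\int_{I_j\setminus\mathcal J}dN_i .$$

Hazards are bounded, subjects are independent given $\varepsilon$, and no subject fails twice. So, under $\Pi_0$,

$$Ev_i^2\lesssim\ell,\qquad Ev_i^2u_{i'}^2\lesssim\ell/\nu\ \text{ for all }i,i',\qquad Ev_i^2v_{i'}^2\lesssim\ell^2\ \text{ for }i\ne i'. \tag{22}$$

Under $\Pi_0$, the likelihood of subject $i$, as a function of $\varepsilon$, is proportional to $(1+\varepsilon c_i)\exp(\varepsilon y_i)$. The first factor comes from censoring, with $c_i=\mu X_{ip}/(1+s_i)$ if $C_i=1$ and $c_i=-\mu X_{ip}/(1-s_i)$ if $C_i=0$. The second comes from the hazard on $I_j\setminus\mathcal J$, and $|y_i|\lesssim\bar\theta u_i$.

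The posterior mean of $\varepsilon$ is $\bar\varepsilon=\tanh\{\sum_i(y_i+{\rm artanh}\,c_i)\}$, the sum being over the group. Hence

$$|\bar\varepsilon|\lesssim\mu+\bar\theta\sum_iu_i,\qquad|\bar\varepsilon-\mu X_{ip}|\lesssim\mu\eta^{1/2}+\bar\theta u_i\ \text{ if $i$ is isolated and }C_i=1. \tag{23}$$

Given $\varepsilon$, passing from $\Pi_0$ to $\Pi_\pm$ changes the hazard of subject $i$ only on $\mathcal J$. There it adds to $\lambda_i^0(t)=\lambda^0(t\mid X_i)$ the amount

$$\Delta_i^\varepsilon(t)=\tau(t)\big[X_{ip}-\varepsilon\mu^{-1}\phi_k\{z_t(X_i)\}\big]=O(\bar\theta).$$

The likelihood ratio of that subject, given $\varepsilon$, is

$$\Big(1+\int_{\mathcal J}\frac{\Delta_i^\varepsilon}{\lambda_i^0}dN_i\Big)\exp\Big\{-\int_{\mathcal J}Y_i(t)\Delta_i^\varepsilon\,dt\Big\}=1+R_i^\varepsilon+O(\bar\theta^2\ell v_i),$$

where

$$R_i^\varepsilon=\int_{\mathcal J}\frac{\Delta_i^\varepsilon}{\lambda_i^0}\{dN_i-Y_i(t)\lambda_i^0\,dt\}=O(\bar\theta v_i).$$

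The ratio $d\Pi_\pm/d\Pi_0$ is the posterior average, under $\Pi_0$, of the product of these at most $k_0$ ratios. Since $R_i^\varepsilon$ is affine in $\varepsilon$,

$$\frac{d\Pi_\pm}{d\Pi_0}=1+\sum_iR_i^{\bar\varepsilon}+O\Big\{\bar\theta^2\Big(\ell\sum_iv_i+\sum_{i\ne i'}v_iv_{i'}\Big)\Big\}.$$

We have $R_i^{\bar\varepsilon}=0$ if $C_i=0$. In every case, (23) gives

$$|R_i^{\bar\varepsilon}|\lesssim\theta v_i\Big\{\eta^{1/2}+1(i\text{ is not isolated})+\mu^{-1}\bar\theta\sum_{i'}u_{i'}\Big\}.$$

By (22), the chi-squared divergence of $\Pi_\pm$ from $\Pi_0$ is at most a constant times

$$\theta^2\ell\,\{\eta+1(\text{the group is not an isolated subject})\}+\frac{\theta^2\ell\,\bar\theta^2}{\mu^2\nu}+\bar\theta^4\ell^2 .$$

Since $\mu^2\nu=\eta^2$ and $\ell\le1/\nu$, each of the last two terms is at most $\theta^2\ell\bar\theta^2/\eta^2$. By (21), this is $O(\theta^2\ell\eta^2)$.

**Step 5: conclusion.** The Kullback–Leibler divergence is at most the chi-squared divergence, and it adds over independent groups. For the whole sample it is therefore $O\{\theta^2\ell(\eta n+n')\}$. By (21), this bound has expectation $O(n\ell\theta^2\eta)=O(\eta^{1/2})$.

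Pinsker's inequality and the triangle inequality through the reference law now show that the total variation in Step 2 is $o(1)$. Thus (18) holds, which proves (iii) with $\epsilon=\delta_0\alpha/(2\alpha+1)$. ∎
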